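# Convergence of the K-Subspaces Algorithm from Random Initialization: A Sharp Threshold for Two Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-subspaces algorithm (KSS) is the counterpart of Lloyd's algorithm for subspace clustering. It is commonly started from random subspaces, yet its recovery guarantees assume a start that is already near the truth. We determine when the random start works for two $r$-dimensional subspaces with Gaussian data and noise, a constant fraction of whose principal angles are oblique. Under an eigengap condition, KSS run on $n$ points recovers the clustering exactly with probability $2\Phi(-n_*/n)+o(1)$, for an explicit $n_*\asymp r^{3/2}$. A successful run needs at most three iterations. An unsuccessful run never changes its initial, uninformative partition. Success above the $r^{3/2}$ scale also holds without an eigengap for generic subspaces of proportional dimension. The algorithm is unmodified, and no sample splitting is used.

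## 1 Introduction

Subspace clustering asks for a partition of data into groups that each lie near a linear subspace. The K-subspaces algorithm is one of the oldest methods for this task (Bradley and Mangasarian, 2000; Tseng, 2000; Agarwal and Mustafa, 2004). It assigns every point to the nearest current subspace, refits each subspace by PCA, and repeats. KSS is known to recover a planted clustering from a sufficiently accurate initial partition (Wang et al., 2022). To our knowledge, whether it does so from random subspaces has remained open, even for two clusters.

Two effects make the question delicate. First, a random start carries little information: the correlation of its partition with the truth is of order $r^{-1/2}$. Second, each point helps to fit the subspace of its own cluster, and so tends to stay in that cluster. An analysis with infinitely many samples, or with fresh samples at each step, does not see the second effect.

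We compute both effects to leading order. The initial correlation pulls each point toward the correct cluster with a strength of order $\sqrt r$. The point's own contribution holds it in place with a strength of order $r^2/n$. The larger of the two decides the run.

### 1.1 Basic Setup and the KSS Algorithm

Let $P_1,P_2$ be the orthogonal projections onto two $r$-dimensional subspaces of $\mathbb R^d$, with principal angles $\theta_1,\dots,\theta_r\in[0,\pi/2]$. We observe $n$ independent points from the low-rank Gaussian mixture

$$
\mathbb P(z_i=k)=w_k,\qquad x_i\mid z_i=k\ \sim\ \mathcal N(0,\Sigma_k),\qquad \Sigma_k=P_k+\sigma^2I,\qquad k=1,2 .
$$

The noiseless case $\sigma=0$ is included. The hidden label is $y_i=+1$ if $z_i=1$ and $y_i=-1$ if $z_i=2$.

For a symmetric matrix $B$, let $T(B)$ be the projection onto the span of $r$ leading eigenvectors of $B$. KSS draws independent, uniformly random rank-$r$ projections $\Pi_+^0,\Pi_-^0$ and iterates

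$$
\text{(KSS)}\qquad s_i^t=\operatorname{sign}\big(x_i^\top(\Pi_+^t-\Pi_-^t)x_i\big),\qquad 
\Pi_\pm^{t+1}=T\Big(\sum_{i:\,s_i^t=\pm1}x_ix_i^\top\Big).
$$

Ties are broken arbitrarily. Every iteration uses the same $n$ points.

We let $r\to\infty$. All other parameters may vary with $r$, subject to the following conditions for a fixed constant $L\ge2$.

- **(A1) Sizes.** $w_1,w_2\ge1/L$, $\ \sigma^2d\le Lr$, $\ d\le r^L$, and $r^{1+1/L}\le n\le r^L$.
- **(A2) Oblique angles.** $\sum_a\sin^2 2\theta_a\ge r/L$.

Thus the noise may carry a constant multiple of the signal energy, and the subspaces may share any fixed fraction, less than one, of their dimensions. Put

$$
\gamma_a=\big(1-4w_1w_2\sin^2\theta_a\big)^{1/2}\ \ge\ \max\{|w_1-w_2|,\ \cos\theta_a\}.
$$

Our two main theorems each use one further condition.

- **(A3) Eigengap.** $\min_a\gamma_a\ge1/L$.
- **(A3′) Few small gaps.** $\sum_a(\gamma_a+r^{-1/2})^{-1}\le Lr\log r$.

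Condition (A3) holds for every pair of subspaces if the weights differ by a constant. It holds for all weights if the angles stay away from $\pi/2$. The weaker condition (A3′) holds for all weights when the subspaces are random and of proportional dimension (Proposition 11).

### 1.2 Related Work and Main Contributions

Early analyses of KSS prove monotonicity and convergence to a fixed point, without identifying that point (Bradley and Mangasarian, 2000; Tseng, 2000). The closest work to ours is Wang et al. (2022). For noiseless data on subspaces of bounded affinity, they prove local superlinear convergence and supply the initial partition by a spectral method. Liu et al. (2026) bound the clustering error of global minimizers of the KSS objective in a noisy low-rank Gaussian mixture. Lipor et al. (2021) aggregate many randomly started runs, with guarantees for a version that performs no subspace updates. Other subspace clustering methods have recovery guarantees of their own (Soltanolkotabi et al., 2014; Heckel and Bölcskei, 2015). None of these results describes a run of KSS from a random start.

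Silva-Sánchez and Lederman (2025) showed that almost every partition can be a fixed point of Lloyd's $k$-means algorithm in high dimension. The freezing that we find for KSS is of the same kind.

We use two techniques from the analysis of EM for mixed linear regression by Kwon et al. (2019). One is to split the population update, by a Stein identity, into a part along the truth and a part along the current iterate. The other is to bound the sampling error in the direction of the signal, and not only in norm. We handle the reuse of data by leaving one sample out, as Chen et al. (2019) do for randomly initialized phase retrieval. The weighted perturbation argument in Appendix E is in the spirit of Jirak and Wahl (2020).

**Main Contributions.** Under (A1)–(A3), we find the asymptotic probability that randomly initialized KSS recovers the clustering (Theorem 5). For example, with equal weights, no noise, and all principal angles equal to a fixed $\theta\in(0,\pi/2)$,

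$$
\mathbb P(\text{exact recovery})=2\,\Phi\Big(-\frac{\sqrt\pi\,r^{3/2}}{n\sin\theta}\Big)+o(1),
$$

where $\Phi$ is the standard normal distribution function. With (A3′) in place of (A3), one iteration gives exact recovery once $n\ge r^{3/2+1/L}$ (Theorem 6). We also show that starting from a random *partition* is polynomially worse: under (A3), it fails up to $n=r^{2-1/L}$ (Corollary 10).

### 1.3 A Roadmap and Proof Outline

**Analysis of the population update.**

- **Imbalance.** The two classes are split between the initial clusters in slightly different proportions. The difference is asymptotically Gaussian and of order $r^{-1/2}$.
- **Monotone rotation.** As the share of a class in a cluster grows, the fitted subspace turns toward that class. Summed over $r$ principal planes, the imbalance becomes a margin of order $\sqrt r$.

**Analysis of finite-sample KSS.**

- **Directional error.** For $n\ll r^2$, the sampling error in the cluster covariances exceeds the imbalance in operator norm. Its effect on an assignment is much smaller, apart from one explicit term of order $r^2/n$ that comes from the point itself.
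- **All or nothing.** Points with the same class and the same initial label move together. If no group moves, KSS has stopped. If any group moves, two more iterations reach the truth.

**Paper Organization.** Section 2 describes the population update, and Section 3 applies it to a random start. Section 4 contains the finite-sample theorems. The remaining proofs are in the appendices.

## 2 The Population KSS Update

### 2.1 Basic Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $[A,B]=AB-BA$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $L$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Set

$$
D=P_1-P_2,\qquad B(p)=p\Sigma_1+(1-p)\Sigma_2,\qquad \bar\Sigma=B(w_1),\qquad \tau=r+\sigma^2d,\qquad \mu=\sigma^2+\tfrac12 .
$$

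By (A1), $\|\Sigma_k\|\le C$ and $\operatorname{tr}\Sigma_k=\tau\asymp r$. By (A2), $\|D\|_F^2=2\sum_a\sin^2\theta_a\asymp r$.

For a deterministic $Y>0$, we write $X\prec Y$ or $X=O_\prec(Y)$ if $(\mathbb E|X|^p)^{1/p}\le C_{p,\eta}r^\eta Y$ for all $p\ge1$ and $\eta>0$, uniformly in any indices. Such bounds can be added, multiplied and integrated. They are preserved by maxima over polynomially many indices. They imply $|X|\le r^\eta Y$ w.h.p. for every fixed $\eta>0$.

### 2.2 An Explicit Expression for the Population Update

Fix a symmetric matrix $Q$ and let $s=\operatorname{sign}(x^\top Qx)$. The population update fits the projections $T(\bar\Sigma\pm M)$, where

$$
M=\mathbb E[s\,xx^\top]=w_1M_1+w_2M_2,\qquad M_k=\mathbb E[s\,xx^\top\mid z=k].
$$

**Lemma 1.** *Let $Q_k=\Sigma_k^{1/2}Q\Sigma_k^{1/2}$ and $q_k=\|Q_k\|_F>0$. Define*

$$
m_k=\frac{\operatorname{tr}Q_k}{\sqrt\pi\,q_k},\qquad e_k=\frac{|\operatorname{tr}Q_k^3|+\|Q_k\|^3+|\operatorname{tr}Q_k|^3}{q_k^3}.
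$$

*Then $\mathbb E[s\mid z=k]=m_k+O(e_k)$, and*

$$
M_k=m_k\Sigma_k+A_k,\qquad A_k=\frac{2}{\sqrt\pi\,q_k}\Sigma_kQ\Sigma_k+\Sigma_k^{1/2}F_k\Sigma_k^{1/2},\qquad \|F_k\|\le Ce_k. \tag{1}
$$

The term $m_k\Sigma_k$ points along the truth, while $A_k$ retains the current iterate. We call $m_1-m_2$ the *imbalance*.

### 2.3 Structural Properties of the Population Update

The principal vectors split $\mathbb R^d$ into orthogonal blocks that are invariant under both $P_1$ and $P_2$. Let

$$
\gamma_a(p)=\big(\cos^2\theta_a+(2p-1)^2\sin^2\theta_a\big)^{1/2},
$$

so that $\gamma_a(w_1)=\gamma_a$. The blocks are of three kinds.

1. Each $\theta_a>0$ gives a plane, on which $B(p)$ has eigenvalues $\mu\pm\gamma_a(p)/2$.
2. Each $\theta_a=0$ gives a line with eigenvalue $\mu+1/2$.
3. The remaining lines have eigenvalue $\mu-1/2$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bar\Sigma$, with eigenvectors $v_a$ chosen inside the blocks. Under (A3), $\lambda_r-\lambda_{r+1}\ge1/L$. The derivative of $T$ at $\bar\Sigma$ is then the self-adjoint map

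$$
\mathcal D[E]=\sum_{a\le r<b}\frac{v_a^\top Ev_b}{\lambda_a-\lambda_b}\,(v_av_b^\top+v_bv_a^\top).
$$

Define

$$
W=\mathcal D[D],\qquad H=\langle D,W\rangle,\qquad J_k=2\sum_{a\le r<b}\frac{(v_a^\top\Sigma_kv_a)(v_b^\top\Sigma_kv_b)}{\lambda_a-\lambda_b}.
$$

The number $H$ measures how the fit responds to a change in the class proportions. The number $J_k$ measures how it responds to one point of class $k$.

**Lemma 2.** *Under (A1)–(A3), $\mathcal D[\Sigma_1]=w_2W$ and $\mathcal D[\Sigma_2]=-w_1W$. The matrix $W$ has rank at most $2r$ and norm at most $L$. Moreover,*

$$
H=\sum_a\frac{\sin^22\theta_a}{2\gamma_a^3}\asymp r,\qquad J_k\asymp r^2 .
$$

## 3 Main Results on the Population Update

### 3.1 The Imbalance of a Random Start

From now on, the quantities of Lemma 1 refer to $Q=\Pi_+^0-\Pi_-^0$, and expectations over the data are conditional on $Q$.

**Theorem 3 (Initial Imbalance).** *Assume (A1) and (A2). There is a function $Z$ of $Q$, whose law is within $C/r$ of $\mathcal N(0,1)$ in total variation, such that w.h.p.*

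$$
m_1-m_2=\sqrt{\frac2\pi}\,\frac{\|D\|_F}{\tau}\,Z+O(r^{-3/2}\log^2r), \tag{2}
$$

$$
|m_k|+\|A_k\|\le Cr^{-1/2}\log r,\qquad e_k\le Cr^{-3/2}\log^3r,\qquad q_k\asymp r^{3/2}/d. \tag{3}
$$

*If (A3) holds as well, then w.h.p.*

$$
\langle W,M\rangle=w_1w_2H(m_1-m_2)+O(1). \tag{4}
$$

### 3.2 From Imbalance to Separation

The mean of $x^\top Q'x$ over class $k$ is $\operatorname{tr}(\Sigma_kQ')$. The next result shows that clusters with different class proportions give these two means opposite signs. It needs no eigengap.

**Theorem 4 (Separation).** *Assume (A1) and (A2), and let $p,p'\in[\frac1{3L},1-\frac1{3L}]$.*

*(a) If $p>p'$, both differ from $1/2$, and $Q'=T(B(p))-T(B(p'))$, then*

$$
\operatorname{tr}(\Sigma_1Q')\ge cr(p-p'),\qquad \operatorname{tr}(\Sigma_2Q')\le-cr(p-p').
$$

*(b) If $\|C_1-B(p)\|+\|C_2-\Sigma_2\|=o(1)$ and $Q'=T(C_1)-T(C_2)$, then for large $r$,*

$$
\operatorname{tr}(\Sigma_1Q')\ge cr,\qquad \operatorname{tr}(\Sigma_2Q')\le-cr .
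$$

## 4 Finite Sample Analysis

Define

$$
\beta=\sqrt{\frac2\pi}\,\frac{w_1^2w_2^2H\|D\|_F}{\tau}\asymp\sqrt r,\qquad n_k=\frac{w_kJ_k}{\beta}\asymp r^{3/2},\qquad n_*=\min(n_1,n_2).
$$

**Theorem 5 (Sharp Threshold).** *Assume (A1)–(A3), and let $Z$ be as in Theorem 3. With high probability, both of the following hold.*

1. *If $|Z|>n_*/n$, then $s^t=\operatorname{sign}(Z)\,y$ for all $t\ge3$.*
2. *If $|Z|\le n_*/n$, then $s^t=s^0$ for all $t$, and $s^0$ agrees with $y$ on a fraction $1/2+o(1)$ of the points.*

*Consequently, KSS recovers the clustering exactly with probability $2\Phi(-n_*/n)+o(1)$.*

In the example of Section 1.2, $H=2r\sin^2\theta/\cos\theta$, $J_k=r^2\sin^2\theta/(2\cos\theta)$ and $\|D\|_F=\sqrt{2r}\sin\theta$. These give $n_*=\sqrt\pi\,r^{3/2}/\sin\theta$.

**Theorem 6 (Recovery without an Eigengap).** *Assume (A1), (A2), (A3′) and $n\ge r^{3/2+1/L}$. Then w.h.p. $s^1\in\{y,-y\}$ and $s^t=s^1$ for all $t\ge1$.*

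We prove Theorem 5 below from three intermediate results. Theorem 6 is proved in Appendix E.

### 4.1 The First Iteration

Put $\varepsilon=\sqrt{r/n}+r^{-1/2}$. By (A1), $\varepsilon$ is polynomially small in $r$.

**Theorem 7 (Assignment Scores).** *Assume (A1)–(A3). Let $(x_i,z_i,s_i)$ be i.i.d., with $s_i\in\{\pm1\}$ and*

$$
|\mathbb E[s\mid z=k]|+\|\mathbb E[s\,xx^\top\mid z=k]\|\le Cr^{-1/2}\log r .
$$

*Let $\Pi_\pm$ be the projections fitted to the partition $s$, and let $M=\mathbb E[s\,xx^\top]$. Then, with $k=z_i$,*

$$
\frac12x_i^\top(\Pi_+-\Pi_-)x_i=s_i\frac{J_k}{n}+y_i\frac{w_1w_2}{w_k}\langle W,M\rangle+O_\prec\big(\sqrt r\,\varepsilon+r\varepsilon^3\big). \tag{5}
$$

The first term favors the current label. The second has opposite signs on the two classes. The error is $O_\prec(\varepsilon(\sqrt r+r^2/n))$.

### 4.2 The Remaining Iterations

**Lemma 8 (One Class Suffices).** *Assume (A1) and (A2). With high probability, the following holds for both signs $\iota=\pm1$ and both classes. If a partition equals $\iota y$ on one class and $s^0$ on the other, then the next KSS partition differs from $\iota y$ on at most $n/\log^2r$ points.*

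**Lemma 9 (Local Convergence).** *Assume (A1) and (A2). With high probability, every partition that differs from $\iota y$ on at most $n/\log^2r$ points is followed by $\iota y$. The projections fitted to $y$ are within $O_\prec(\sqrt{r/n})$ of $P_1,P_2$ in operator norm. If $\sigma=0$, they equal $P_1,P_2$ w.h.p.*

**Proof of Theorem 5.** Condition on a start that satisfies (2)–(4). By Lemma 1 and (3), Theorem 7 applies to $s^0$. Substitute (4) and (2) into (5). With high probability, simultaneously for all $i$,

$$
\frac{w_k}{2\beta}\,x_i^\top(\Pi_+^1-\Pi_-^1)x_i=s_i^0\,\frac{n_k}{n}+y_iZ+o\Big(1+\frac{n_k}{n}\Big),\qquad k=z_i, \tag{6}
$$

with a deterministic bound on the error.

For a standard normal $g$, we have $\sup_{a\ge0}\mathbb P\big(\big||g|-a\big|\le\eta(1+a)\big)\to0$ as $\eta\to0$. Hence w.h.p. $\big||Z|-n_k/n\big|$ exceeds the error in (6) for both $k$. On class $k$ it follows that

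$$
s^1=\operatorname{sign}(Z)\,y\quad\text{if }|Z|>n_k/n,\qquad s^1=s^0\quad\text{otherwise}.
$$

If $|Z|\le n_*/n$, then $s^1=s^0$ and the algorithm has stopped. Also $\mathbb E[s^0_iy_i]=o(1)$ by Lemma 1 and (3), so $\frac1n\sum_is_i^0y_i=o(1)$ w.h.p.

If $|Z|>n_*/n$, then $s^1$ either equals $\operatorname{sign}(Z)y$ or has the form required by Lemma 8. Lemmas 8 and 9 then give $s^t=\operatorname{sign}(Z)y$ for all $t\ge3$. ∎

### 4.3 Discussion

**The choice of random start.** Another common start assigns the points by fair coin flips. It creates no imbalance in the population.

**Corollary 10.** *Assume (A1)–(A3) and $n\le r^{2-1/L}$. A uniformly random partition is w.h.p. a fixed point of KSS.*

*Proof.* Apply (5) with $M=0$. The ratio of the error to $J_k/n$ is $O_\prec(\sqrt n/r+\varepsilon)$, which is polynomially small. ∎

Between the scales $r^{3/2}$ and $r^2$, random subspaces therefore succeed while random partitions fail. Both failures are caused by the start, since Lemma 9 makes the truth an attracting fixed point already at $n=r^{1+1/L}$.

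**The assumptions.** Generic subspaces meet the angle conditions of Theorem 6.

**Proposition 11.** *Fix $c_0>0$ and let $(1+c_0)r\le d\le r/c_0$. Two independent, uniformly random $r$-dimensional subspaces satisfy (A2) and (A3′) w.h.p., for all weights, with $L$ depending only on $c_0$.*

Condition (A2) cannot be replaced by $\|D\|_F^2\asymp r$. Take orthogonal subspaces, $\sigma=0$ and $w_1-w_2\ge c$. The proof of (3) still applies, so the scatter matrices of both initial clusters, divided by $n$, are $\frac12(w_1P_1+w_2P_2)+o(1)$. They are also exactly block diagonal with respect to the two subspaces. Hence $\Pi_+^1=\Pi_-^1=P_1$ w.h.p., and every assignment is a tie.

## 5 Conclusion

For two subspaces with oblique angles and an eigengap, randomly initialized KSS has a sample threshold of order $r^{3/2}$. One asymptotically Gaussian statistic of the start decides each run. Without an eigengap we have proved only the success half of this statement, under (A3′). The matching lower bound in that case remains open, as do the cases of more than two subspaces and of pairs that differ in few directions, such as hyperplanes.

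## Appendix A. Standard Tools

**(F1) Quadratic forms.** Let $x\sim\mathcal N(0,\Sigma_k)$ and let $B$ be a fixed complex matrix. By Gaussian hypercontractivity, the $L^p$ norm of $x^\top Bx-\operatorname{tr}(\Sigma_kB)$ is at most $C_p\|\Sigma_k^{1/2}B\Sigma_k^{1/2}\|_F\le C_p'\sqrt r\,\|B\|$. We also apply this conditionally, when $B$ is independent of $x$.

**(F2) Averages.** An average of $n$ i.i.d. variables that are $O_\prec(Y)$ is within $O_\prec(Y/\sqrt n)$ of its mean. This is the Marcinkiewicz–Zygmund inequality.

**(F3) Second moment matrices** (Rudelson, 1999; Chen et al., 2012). Let $u_1,\dots,u_N$ be i.i.d. vectors, with $N$ and the dimension polynomial in $r$. If $\|u_i\|^2\prec\rho$ and $\|\mathbb Eu_iu_i^\top\|\le\kappa$, then

$$
\Big\|\frac1N\sum_iu_iu_i^\top-\mathbb Eu_1u_1^\top\Big\|\prec\sqrt{\frac{\kappa\rho}N}+\frac\rho N .
$$

**(F4) Gaussian matrices** (Chevet's and Gordon's inequalities with Gaussian concentration; see Davidson and Szarek, 2001). For a standard Gaussian $d\times m$ matrix $G$, each of the following fails with probability at most $e^{-t^2/2}$:

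$$
\|\Sigma^{1/2}G\|\le\sqrt{\operatorname{tr}\Sigma}+\|\Sigma\|^{1/2}(\sqrt m+t),\qquad s_{\min}(G)\ge\sqrt d-\sqrt m-t .
$$

**(F5) Random rotations.** Give $SO(d)$ its Haar measure and the Frobenius metric. Smooth functions satisfy $\operatorname{Var}f\le (C/d)\,\mathbb E|\nabla f|^2$, and the same holds on $SO(d)^2$ (Meckes, 2019). If $f$ is a nonconstant eigenfunction of the Laplacian and $h=|\nabla f|^2$, then $f/\sqrt{\mathbb Ef^2}$ is within $2\,\mathbb E|h-\mathbb Eh|/\mathbb Eh$ of $\mathcal N(0,1)$ in total variation (Meckes, 2009).

**(F6) Eigenspaces** (Davis and Kahan, 1970). $\|T(B')-T(B)\|\le2\|B'-B\|/(\lambda_r(B)-\lambda_{r+1}(B))$.

## Appendix B. Proofs for the Population Update

### B.1 Proof of Lemma 1

Let $B$ be symmetric, with eigenvalues $b_j$ satisfying $\sum_jb_j^2=1/2$. Put $b=\|B\|+|\operatorname{tr}B|$, and let $g$ be a standard Gaussian vector. We first show that

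$$
\mathbb E\operatorname{sign}(g^\top Bg)=\sqrt{2/\pi}\,\operatorname{tr}B+O(|\operatorname{tr}B^3|+b^3). \tag{7}
$$

We may assume $b\le1/10$, since otherwise (7) is trivial. Fourier inversion (Imhof, 1961) writes the left side as $\frac2\pi\int_0^\infty\psi(t)\sin\vartheta(t)\,\frac{dt}t$, where

$$
\psi(t)=\prod_j(1+4t^2b_j^2)^{-1/4},\qquad \vartheta(t)=\frac12\sum_j\arctan(2tb_j).
$$

For all real $u$, we have $|\arctan u-u|\le|u|^3/3$ and $|\arctan u-u+u^3/3|\le|u|^5/5$. Together with $|\sin\vartheta-\vartheta|\le|\vartheta|^3/6$, these give

$$
|\sin\vartheta(t)-t\operatorname{tr}B|\le C(t^3+t^9)(|\operatorname{tr}B^3|+b^3).
$$

By concavity, $\log(1+4t^2b_j^2)\ge100\,b_j^2\log(1+t^2/25)$, so $\psi(t)\le(1+t^2/25)^{-25/2}$. The inequalities $u-u^2/2\le\log(1+u)\le u$ give $0\le\psi(t)-e^{-t^2/2}\le b^2t^4\psi(t)$. Integrating these bounds proves (7).

Now work in an eigenbasis of $B$. By sign symmetry, $\mathbb E[\operatorname{sign}(g^\top Bg)gg^\top]$ is diagonal. The Stein identity $\mathbb E[g_a^2f(g_a^2)]=\mathbb Ef(\chi^2_3)$ shows that its $a$-th entry is the left side of (7) for the enlarged matrix $B'=B\oplus b_aI_2$. This matrix has

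$$
\operatorname{tr}B'=\operatorname{tr}B+2b_a,\qquad \operatorname{tr}B'^3=\operatorname{tr}B^3+2b_a^3,\qquad 2\|B'\|_F^2=1+4b_a^2 .
$$

After rescaling, (7) shows that the entry is $\sqrt{2/\pi}\,(\operatorname{tr}B+2b_a)+O(|\operatorname{tr}B^3|+b^3)$. Take $B=Q_k/(\sqrt2q_k)$ and $x=\Sigma_k^{1/2}g$. ∎

### B.2 Proof of Lemma 2

We have $\mathcal D[\bar\Sigma]=0$, $\Sigma_1=\bar\Sigma+w_2D$ and $\Sigma_2=\bar\Sigma-w_1D$. This proves the first claim.

Consider the plane with angle $\theta_a$, and let $v^+,v^-$ be the eigenvectors of $B(p)$ in it. The commutator $[B(p),D]=-[P_1,P_2]$ has off-diagonal entries $\pm\sin\theta_a\cos\theta_a$ in every orthonormal basis of the plane. Hence

$$
|(v^+)^\top Dv^-|=\frac{\sin\theta_a\cos\theta_a}{\gamma_a(p)}. \tag{8}
$$

Take $p=w_1$. The matrix $W$ is block diagonal, and its only nonzero entries are the numbers $(v^+)^\top Dv^-/\gamma_a$. This gives the bounds on $W$ and the formula for $H$. Conditions (A2) and (A3) then give $H\asymp r$.

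The denominators in $J_k$ lie in $[1/L,1]$. Thus $J_k\le2L\tau^2$. For the lower bound, $\Sigma_k\succeq0$ and Cauchy–Schwarz give

$$
J_k\ge2\Big(\sum_{\text{planes}}|(v^+)^\top\Sigma_kv^-|\Big)^2\ge\frac{2}{L^2}\Big(\sum_a\sin\theta_a\cos\theta_a\Big)^2\ge cr^2. \qquad\blacksquare
$$

## Appendix C. Proofs for the Main Population Results

### C.1 Proof of Theorem 3

Condition (A2) enters the proof of (2) and (3) only through $\|D\|_F^2\asymp r$. The number of nonzero principal angles is at least $\|D\|_F^2/2$ and at most $d-r$. Hence $d-r\asymp d$.

**Moments of a random projection.** Let $\Pi$ be a uniformly random rank-$r$ projection. Put

$$
\nu=\frac rd,\qquad \Pi^\circ=\Pi-\nu I,\qquad \omega=\frac{r(d-r)}{d(d-1)(d+2)}\asymp\frac r{d^2}.
$$

Rotations act irreducibly on traceless symmetric matrices, so the covariance of $\Pi^\circ$ is a multiple of the identity on that space. Since $\|\Pi^\circ\|_F^2=r(d-r)/d$,

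$$
\mathbb E\,\Pi^\circ_{ab}\Pi^\circ_{ce}=\omega\big(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}-\tfrac2d\delta_{ab}\delta_{ce}\big).
$$

For a symmetric $B$ with traceless part $B^\circ$, it follows that

$$
\begin{gathered}
\operatorname{Var}\operatorname{tr}(B\Pi)=2\omega\|B^\circ\|_F^2,\qquad \mathbb E\|[B,\Pi]\|_F^2=2\omega d\,\|B^\circ\|_F^2,\\
\mathbb E\operatorname{tr}(B\Pi^\circ B\Pi^\circ)=\omega\big((\operatorname{tr}B)^2+(1-\tfrac2d)\|B\|_F^2\big).
\end{gathered} \tag{9}
$$

Realize $\Pi$ as the projection onto the column span of a standard Gaussian $d\times r$ matrix $G$. Rotation invariance gives

$$
\Pi=d^{-1}\,\mathbb E[GG^\top\mid\Pi]. \tag{10}
$$

By Jensen's inequality and (F4), $\|\Sigma_k^{1/2}\Pi\|^2=\|\Sigma_k^{1/2}\Pi\Sigma_k^{1/2}\|$ has $L^p$ norm at most $C_p\nu$. The same therefore holds for $\|Q_k\|$.

**Proof of (3).** Let $j\in\{1,2,3\}$. The gradient of $\operatorname{tr}Q_k^j$ with respect to rotations of $\Pi^0_\pm$ has norm at most

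$$
2j\,\|\Sigma_k^{1/2}Q_k^{j-1}\Sigma_k^{1/2}\Pi^0_\pm\|_F\le C\sqrt r\,\|Q_k\|^{j-1}\|\Sigma_k^{1/2}\Pi^0_\pm\|.
$$

By (F5), $\operatorname{Var}\operatorname{tr}Q_k^j\le C\nu^{2j}$. The mean is zero for odd $j$, because $Q$ and $-Q$ have the same law. For $j=2$, (9) gives the mean $2\omega\tau^2(1+O(1/r))\asymp\nu^2r$. By the inequalities of Markov and Chebyshev, w.h.p.

$$
\|Q_k\|+|\operatorname{tr}Q_k|\le\nu\log r,\qquad|\operatorname{tr}Q_k^3|\le\nu^3\log r,\qquad q_k=\sqrt{2\omega}\,\tau\Big(1+O\Big(\frac{\log r}r\Big)\Big). \tag{11}
$$

Together with (1), this proves (3).

**Proof of (2).** Define $Z=\operatorname{tr}(QD)/(2\sqrt\omega\,\|D\|_F)$. Since $\operatorname{tr}Q_1-\operatorname{tr}Q_2=\operatorname{tr}(QD)$, equation (2) follows from (11).

It remains to find the law of $Z$. As $\operatorname{tr}D=0$, the function $f=\operatorname{tr}(D\Pi)$ is a matrix coefficient of an irreducible representation of $SO(d)$. It is therefore an eigenfunction of the Laplacian. Its squared gradient is $h=\|[D,\Pi]\|_F^2$, and $\mathbb Eh\asymp r^2/d$ by (9).

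The derivative of $h$ along a skew-symmetric matrix $\Omega$ is $2\langle[D,\Pi],[D,[\Omega,\Pi]]\rangle$, so $|\nabla h|^2\le64h$. Hence

$$
\operatorname{Var}h\le C\,\mathbb Eh/d, \tag{12}
$$

and $\mathbb E|h-\mathbb Eh|/\mathbb Eh\le C/r$. By (F5), the standardized $f$ is within $C/r$ of $\mathcal N(0,1)$. Finally, $Z$ is the difference of two independent copies of it, divided by $\sqrt2$.

**Proof of (4).** By (9) and Lemma 2, $\operatorname{tr}(Q\Sigma_kW\Sigma_k)$ has mean zero and variance at most $C\omega r\le C\nu^2$. So w.h.p.

$$
|\langle W,A_k\rangle|\le C\nu(\log r)/q_k+C\|W\|_1\|F_k\|=o(1).
$$

Lemma 2 also gives $\langle W,\Sigma_1\rangle=w_2H$ and $\langle W,\Sigma_2\rangle=-w_1H$. Substituting these into (1) proves (4). ∎

### C.2 Proof of Theorem 4

(a) Write $\Sigma_1=B(p)+(1-p)D$ and $\Sigma_2=B(p)-pD$. On a plane with $\theta_a<\pi/2$, the leading eigenprojection of $B(p)$ is smooth in $p$. By (8), its inner products with $\Sigma_1$ and $\Sigma_2$ have derivatives

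$$
(1-p)\frac{\sin^22\theta_a}{2\gamma_a(p)^3}\qquad\text{and}\qquad-p\,\frac{\sin^22\theta_a}{2\gamma_a(p)^3}.
$$

On a plane with $\theta_a=\pi/2$, these inner products are constant except at $p=1/2$, where they jump by $+1$ and $-1$. Integrate over $[p',p]$, sum over the planes, and use $\gamma_a(\cdot)\le1$ and (A2).

(b) In each plane, choose an orthonormal basis whose first vector lies in the range of $P_2$. Let $(b_{ij})$ be the matrix of $pP_1+(1-p)P_2$ in this basis. Its leading eigenvalue $\lambda\le1$ satisfies $(\lambda-b_{11})(\lambda-b_{22})=b_{12}^2$. Hence

$$
\lambda-b_{11}\ge b_{12}^2=p^2\sin^2\theta_a\cos^2\theta_a .
$$

Summing over the planes gives $\langle T(B(p))-P_2,B(p)\rangle\ge cr$.

The projection $\Pi=T(C_1)$ maximizes $\langle\cdot,C_1\rangle$ among rank-$r$ projections. It therefore maximizes $\langle\cdot,B(p)\rangle$ up to $o(r)$. Since $\Pi-P_2$ is traceless,

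$$
p\langle\Pi-P_2,P_1\rangle+(1-p)\langle\Pi-P_2,P_2\rangle\ge cr .
$$

The second inner product equals $-\frac12\|\Pi-P_2\|_F^2\le0$, so the first is at least $cr$. By Cauchy–Schwarz, $\|\Pi-P_2\|_F\ge c\sqrt r$, and so the second is at most $-c^2r/2$. By (F6), replacing $\Pi-P_2$ with $Q'=\Pi-T(C_2)$ changes both inner products by $o(r)$. Finally, $\operatorname{tr}(\Sigma_kQ')=\operatorname{tr}(P_kQ')$. ∎

### C.3 Proof of Proposition 11

Fix $P_1$. We have $\sum_a\sin^22\theta_a=2\|[P_1,P_2]\|_F^2$. By (9), its mean is of order $r$. By the argument for (12), its variance is bounded. This proves (A2).

Let $P_1$ project onto the first $r$ coordinates. Realize $P_2$ through $G$ as in (10), and let $G_1$ be the top $r\times r$ block of $G$. The numbers $\cos\theta_a$ are the singular values of $G_1(G^\top G)^{-1/2}$, and $\|G\|\le C\sqrt r$ w.h.p.

By interlacing, the $j$-th smallest singular value of $G_1$ is at least the smallest singular value of its first $r-j+1$ columns. By (F4), w.h.p. this is at least $(j-1)/(2\sqrt r)-2\sqrt{\log r}$ for all $j$. So the $j$-th smallest cosine is at least $cj/r$ whenever $j\ge10\sqrt{r\log r}$. Since $\gamma_a\ge\cos\theta_a$,

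$$
\sum_a(\gamma_a+r^{-1/2})^{-1}\le10r\sqrt{\log r}+Cr\sum_{j\le r}\frac1j\le Cr\log r.\qquad\blacksquare
$$

## Appendix D. Proofs for Finite-Sample KSS

### D.1 Proof of Theorem 7

Put

$$
X=\frac1n\sum_jx_jx_j^\top-\bar\Sigma,\qquad \hat M=\frac1n\sum_js_jx_jx_j^\top,
$$

so that $\Pi_\pm=T(\bar\Sigma+X\pm\hat M)$. Apply (F3) to the vectors $x_j\mathbf 1\{s_j=\pm1\}$ and use the hypothesis on $M$. This gives $\|X\|+\|\hat M\|\prec\varepsilon$.

Define the leave-one-out matrices

$$
X^{(i)}=X-x_ix_i^\top/n,\qquad \hat M^{(i)}=\hat M-s_ix_ix_i^\top/n .
$$

They are independent of $(x_i,z_i,s_i)$, and they differ from $X,\hat M$ by $O_\prec(r/n)=O_\prec(\varepsilon^2)$ in norm.

**Expansion.** Consider the circle with center $\mu+1$ and radius $1$. It encloses exactly the $r$ leading eigenvalues of $\bar\Sigma$, and it stays at distance at least $1/(2L)$ from the spectrum. Write $\oint$ for the normalized Cauchy integral over this circle, and let $R=(\zeta I-\bar\Sigma)^{-1}$. For symmetric $E$,

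$$
\Big\|T(\bar\Sigma+E)-\oint(R+RER+RERER)\Big\|\le C\|E\|^3 .
$$

For $\|E\|\le1/(4L)$ this follows from the Neumann series, and for larger $E$ it is trivial. Subtract the expansions for $E=X\pm\hat M$, and use $R^\top=R$:

$$
\frac12x_i^\top(\Pi_+-\Pi_-)x_i=\oint x_i^\top R\hat MRx_i+2\oint x_i^\top RXR\hat MRx_i+O_\prec(r\varepsilon^3). \tag{13}
$$

**The first-order term.** Separate the contribution of sample $i$ and apply (F1):

$$
\begin{aligned}
x_i^\top R\hat MRx_i&=\frac{s_i}n(x_i^\top Rx_i)^2+x_i^\top R\hat M^{(i)}Rx_i\\
&=\frac{s_i}n(\operatorname{tr}\Sigma_kR)^2+\operatorname{tr}(\Sigma_kR\hat MR)+O_\prec(\sqrt r\,\varepsilon).
\end{aligned} \tag{14}
$$

The two applications of (F1) cost $O_\prec(r^{3/2}/n)$ and $O_\prec(\sqrt r\,\varepsilon)$. Restoring sample $i$ inside the trace costs $|x_i^\top R\Sigma_kRx_i|/n\prec r/n$.

By residues, $\oint RER=\mathcal D[E]$ and $\oint(\operatorname{tr}\Sigma_kR)^2=J_k$. Lemma 2 then gives

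$$
\oint\operatorname{tr}(\Sigma_kR\hat MR)=y_i\frac{w_1w_2}{w_k}\langle W,\hat M\rangle .
$$

The number $\langle W,\hat M\rangle$ is the average of the i.i.d. variables $s_jx_j^\top Wx_j\prec r$. By (F2), it equals $\langle W,M\rangle+O_\prec(r/\sqrt n)$, and $r/\sqrt n\le\sqrt r\,\varepsilon$. This produces the two main terms of (5).

**The second-order term.** A norm bound gives only $r\varepsilon^2$, which is as large as $J_k/n$. We need the cancellation that comes from the near balance of the labels within each class.

Remove sample $i$ from $X$ and $\hat M$, apply (F1), and restore the sample. With $U=R\Sigma_kR$, this gives

$$
x_i^\top RXR\hat MRx_i=\operatorname{tr}(\hat MUXR)+O_\prec(\sqrt r\,\varepsilon^2+r\varepsilon^3).
$$

Fix $k\in\{1,2\}$. The trace equals $\frac1n\sum_js_j\,x_j^\top UXRx_j$. The argument for (14), applied to sample $j$ and the matrix $X$, yields

$$
x_j^\top UXRx_j=a_{z_j}+O_\prec(\sqrt r\,\varepsilon),\qquad a_l=\frac{\operatorname{tr}(\Sigma_lU)\operatorname{tr}(\Sigma_lR)}n+\operatorname{tr}(\Sigma_lUXR)\prec r\varepsilon .
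$$

The leading term depends on $j$ only through its class. By the hypothesis and (F2), $\frac1n\sum_{j:z_j=l}s_j\prec r^{-1/2}$. Therefore

$$
\operatorname{tr}(\hat MUXR)\prec r\varepsilon\cdot r^{-1/2}+\sqrt r\,\varepsilon=2\sqrt r\,\varepsilon .
$$

All bounds are uniform on the contour. Substituting them into (13) proves (5). ∎

### D.2 Proof of Lemma 8

There are four cases, which differ by exchanging the classes or the clusters. We treat the partition that equals $+1$ on class 1 and $s^0$ on class 2. By (F3), (1) and (3), w.h.p.

$$
\Big\|\frac1n\sum_{i:\,z_i=k,\ s^0_i=\pm1}x_ix_i^\top-\frac{w_k}2\Sigma_k\Big\|=o(1).
$$

After rescaling, the scatter matrices of the two clusters are therefore $B(p)+o(1)$ and $\Sigma_2+o(1)$, with $p=w_1/(w_1+w_2/2)$. Let $Q'$ be the difference of the fitted projections. Theorem 4(b) gives $y_i\operatorname{tr}(\Sigma_{z_i}Q')\ge cr$ for all $i$.

Since $Q'$ depends on the data, we use a uniform bound. Regard $u_i=x_ix_i^\top-\Sigma_{z_i}$ as a vector in $\mathbb R^{d^2}$. Its covariance has bounded norm, and $\|u_i\|_F^2\prec r^2$. By (F3),

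$$
\Xi:=\sup_{\|B\|_F\le1}\sum_i\langle u_i,B\rangle^2\prec n+r^2 .
$$

A point that is assigned wrongly has $|\langle u_i,Q'\rangle|\ge cr$. Also $\|Q'\|_F^2\le2r$. The number of such points is at most $2r\Xi/(cr)^2\prec n/r+r$. By (A1), this is below $n/\log^2r$ w.h.p. ∎

### D.3 Proof of Lemma 9

Condition on the classes. Apply (F4) within each class to every set $S$ of $m$ indices, with $t^2=4m\log n$. There are at most $n^m$ such sets. A union bound shows that w.h.p.

$$
\Big\|\sum_{i\in S}x_ix_i^\top\Big\|\le C(r+|S|\log r)\qquad\text{for all }S. \tag{15}
$$

In particular, $\max_i\|x_i\|^2\le Cr$. By (F3),

$$
\Big\|\frac1n\sum_{i:\,z_i=k}x_ix_i^\top-w_k\Sigma_k\Big\|\prec\sqrt{r/n}. \tag{16}
$$

Take $\iota=1$, and consider any partition with at most $n/\log^2r$ errors. By (15) and (16), its scatter matrices, divided by $n$, are $w_1\Sigma_1+o(1)$ and $w_2\Sigma_2+o(1)$, uniformly over such partitions. By (F6), the fitted projections are $P_1+o(1)$ and $P_2+o(1)$. Using (F1) for the fixed matrix $D$, we obtain for every $i$

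$$
y_i\,x_i^\top(\Pi_+-\Pi_-)x_i=y_i\,x_i^\top Dx_i+o(r)=\tfrac12\|D\|_F^2+o(r)>0 .
$$

The final error bound follows from (16) and (F6). If $\sigma=0$, the points of each class span its subspace w.h.p. ∎

## Appendix E. Proof of Theorem 6

The matrix $\bar\Sigma$ may now have no useful eigengap. However, the initial imbalance opens a gap of order $r^{-1/2}$ in each cluster. We expand each cluster around its own population matrix, in a weighted norm.

**Step 1: The two population matrices.** Let $C_\pm=\frac1n\sum_i(1\pm s_i^0)x_ix_i^\top$, so that $\Pi_\pm^1=T(C_\pm)$. By Lemma 1,

$$
\mathbb E[C_\pm\mid Q]=c_\pm B(p_\pm)\pm A,
$$

where

$$
A=w_1A_1+w_2A_2,\qquad c_\pm=1\pm(w_1m_1+w_2m_2),\qquad p_\pm=w_1\pm\frac{w_1w_2(m_1-m_2)}{c_\pm}.
$$

By Theorem 3, w.h.p. $c_\pm=1+o(1)$ and $p_\pm=w_1\pm\alpha Z/\sqrt r+O(r^{-1}\log^2r)$, for a deterministic $\alpha\asymp1$. The variable $Z$ falls in any given interval of length $o(1)$ with probability $o(1)$. So w.h.p. the start satisfies (3) and

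$$
|p_\pm-w_1|\le\frac{C\log r}{\sqrt r},\qquad \min\{|2p_+-1|,\ |2p_--1|,\ |p_+-p_-|\}\ge\frac1{\sqrt r\log r}. \tag{17}
$$

We work on this event, which depends only on $Q$. In the bounds below, all variables are multiplied by its indicator, and $\prec$ refers to both the start and the data.

The function $\gamma_a(p)$ is $2$-Lipschitz and is at least $|2p-1|$. Hence (17) implies

$$
\gamma_a+r^{-1/2}\le C\gamma_a(p_\pm)\log^2r. \tag{18}
$$

**Step 2: The population margin.** Assume $p_+>p_-$; the other case is symmetric. Put $Q'=T(B(p_+))-T(B(p_-))$. Apply (F6) in each plane, and then use (17), (18) and (A3′):

$$
\|Q'\|_F^2\le C\sum_a\min\Big\{1,\frac{p_+-p_-}{\gamma_a(p_+)}\Big\}^2\le C\sum_a\frac{p_+-p_-}{\gamma_a(p_+)}\prec\sqrt r .
$$

The matrix $Q'$ does not depend on the data. By Theorem 4(a) and (F1),

$$
y_i\,x_i^\top Q'x_i\ge c\sqrt r/\log r-O_\prec(r^{1/4}). \tag{19}
$$

**Step 3: Weighted bounds on the perturbation.** Fix one of the two signs. Write $B=B(p_\pm)$ and $E=C_\pm/c_\pm-B$, so that $\Pi^1_\pm=T(B+E)$.

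Let $\Lambda$ act as the scalar $\gamma_a+r^{-1/2}$ on the block of $\theta_a$, and as $1$ on the remaining lines. For real $\xi$, define

$$
V=(\Lambda+|\xi|I)^{-1/2},\qquad R=\big(B-(\mu+\mathrm i\xi)I\big)^{-1},\qquad \kappa=\frac1{r^{-1/2}+|\xi|},\qquad\rho=\frac r{1+|\xi|}.
$$

The matrix $V$ is deterministic. By (18), $R=VNV$ with $\|N\|\le\ell:=C\log^2r$. By (A1) and (A3′),

$$
\|V\|^2\le\kappa,\qquad\operatorname{tr}(\Sigma_kV^2)\prec\rho,\qquad\|Vx_i\|^2\prec\rho,\qquad \kappa\le\rho\le r\kappa .
$$

Set $\bar\varepsilon=n^{-1/2}+r^{-1}$. We claim that

$$
\delta_\xi:=\|VEV\|\prec\bar\varepsilon\sqrt{\kappa\rho}. \tag{20}
$$

There are three contributions.

- The sampling error contributes $O_\prec(\sqrt{\kappa\rho/n})$, by (F3) applied conditionally on $Q$ to the vectors $\sqrt{1\pm s_i^0}\,Vx_i$.
- For the first part of $A_k$, use (10), Jensen's inequality, and (F3) for the $r$ columns of $V\Sigma_kG$. This gives $\|V\Sigma_kQ\Sigma_kV\|\prec\sqrt{r\kappa\rho}/d$. Dividing by $q_k$ gives $O_\prec(\sqrt{\kappa\rho}/r)$.
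- The part containing $F_k$ contributes $O_\prec(\kappa r^{-3/2})$.

This proves (20). In particular, $\delta_0\prec r^{3/4}\bar\varepsilon$, which is polynomially small because $n\ge r^{3/2+1/L}$. Hence w.h.p. $\ell\delta_0\le1/2$. Note also that $\delta_\xi\le\delta_0$ for all $\xi$.

**Step 4: Expansion.** Suppose $\ell\delta_0\le1/2$. For every $t\in[0,1]$ and every $\xi$, the matrix

$$
B+tE-(\mu+\mathrm i\xi)I=V^{-1}(N^{-1}+tVEV)V^{-1}
$$

is invertible. Taking $\xi=0$ shows that $B+E$, like $B$, has exactly $r$ eigenvalues above $\mu$. Now use the identity

$$
\mathbf 1\{\lambda>\mu\}=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{d\xi}{\lambda-\mu-\mathrm i\xi}
$$

and the Neumann series for $(N^{-1}+VEV)^{-1}$. They give

$$
\big|x_i^\top\big(T(B+E)-T(B)\big)x_i\big|\le\int_{\mathbb R}\Big(|x_i^\top RERx_i|+2\ell^3\delta_\xi^2\|Vx_i\|^2\Big)d\xi . \tag{21}
$$

By (20), the second integrand is $O_\prec(\bar\varepsilon^2\kappa\rho^2)$.

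For the first integrand, let $E^{(i)}=E-(1\pm s_i^0)x_ix_i^\top/(nc_\pm)$. This matrix also satisfies (20), and it is independent of $(x_i,z_i)$ given $Q$. The removed term contributes at most $C|x_i^\top Rx_i|^2/n\prec\rho^2/n$. With $k=z_i$,

$$
\|\Sigma_k^{1/2}RE^{(i)}R\Sigma_k^{1/2}\|_F\le\ell^2\,\|\Sigma_k^{1/2}V\|_F\,\|VE^{(i)}V\|\,\|V\Sigma_k^{1/2}\|\prec\bar\varepsilon\kappa\rho .
$$

Put $U=R\Sigma_kR$. Then $\|U\|_1\prec\kappa\rho$ and $x_j^\top Ux_j\prec\kappa\rho$. Apply (F1) and restore sample $i$, at a cost of $O_\prec(\kappa\rho/n)$:

$$
x_i^\top RERx_i=\operatorname{tr}(UE)+O_\prec(\rho^2/n+\bar\varepsilon\kappa\rho).
$$

It remains to bound $\operatorname{tr}(UE)$ for each fixed $k$. There are again three contributions.

- The sampling error contributes $O_\prec(\kappa\rho/\sqrt n)$, by (F2) conditionally on $Q$.
- The matrix $\Sigma_lU\Sigma_l$ is block diagonal, with blocks of size at most two, in a basis that does not depend on $Q$. By (10) and Jensen's inequality, all entries of $Q$ in that basis are $O_\prec(\sqrt r/d)$. Hence $\operatorname{tr}(U\Sigma_lQ\Sigma_l)/q_l\prec\kappa\rho/r$.
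- The part containing $F_l$ contributes $O_\prec(\kappa\rho\,r^{-3/2})$.

Thus $\operatorname{tr}(UE)\prec\bar\varepsilon\kappa\rho$. The right side of (21) is therefore

$$
O_\prec\Big(\int_{\mathbb R}\big(\rho^2/n+\bar\varepsilon\kappa\rho+\bar\varepsilon^2\kappa\rho^2\big)\,d\xi\Big)=O_\prec\big(r^2/n+r\bar\varepsilon+r^2\bar\varepsilon^2\big)=O_\prec(1+r^2/n).
$$

**Step 5: Conclusion.** Since $r^2/n\le r^{1/2-1/L}$, this error is polynomially smaller than the margin in (19), for both clusters and all $i$. Hence $s^1=\operatorname{sign}(p_+-p_-)\,y$ w.h.p. By Lemma 9, this partition is a fixed point. ∎
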